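\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem*{formalone}{Theorem 1 (formal statement)}
\newtheorem*{formaltwo}{Theorem 2 (formal statement)}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Comp}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\acc}{\mathrm{acc}}
\newcommand{\SQ}[1]{\mathsf{SQ}_{#1}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\fnorm}[1]{\|#1\|_{\mathrm F}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\RR}{\mathcal{R}}

\title{Robust Dequantization at Constant Sampling Error:\\ The Query Complexity of Label-Invariant Problems}
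\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Le Gall asked whether the tolerance of quantum algorithms to errors in their input states can be a source of quantum advantage in machine learning. He showed that several dequantized algorithms survive sufficiently small errors in length-squared sampling. We answer the question, in query complexity, for \emph{label-invariant} problems, which do not depend on the order of the rows or the order of the columns of the input matrix. We work in the standard model of access to the entries, the rows and the row norms of an $m\times n$ matrix.

Suppose that a label-invariant decision problem is solved by a $T$-query quantum algorithm whose black-box state-preparation oracles may each err by $\delta$ in trace distance. We show that, for $0<\gamma\le\delta^2$, a classical algorithm solves it with $\poly(T,1/\gamma,\log mn)$ queries even if each of its samplers errs by $(\delta^2-\gamma)/2$ in total variation distance. The tolerated error does not decrease with $T$ or with the dimension, and no assumption is made on rank or sparsity. The constant $1/2$ cannot be raised above $2/3$. The result extends to estimation in any metric space, with twice the estimation error. It bounds queries and not running time.

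For search problems the answer is the opposite. We give a label-invariant search problem that is easy with exact sampling and easy for a quantum algorithm with constant state error, but needs $n^{\Omega(1)}$ classical queries at sampling error $2/m$.
\end{abstract}

\section{Introduction}

\subsection{Background}
Many quantum machine learning algorithms assume that the rows of a matrix, and the vector of its row norms, can be prepared as quantum states \cite{KP17}. Tang \cite{Tang19} proposed to compare them with classical algorithms that can query entries and draw the samples obtained by measuring these states. This is called length-squared sampling-and-query access. With it, a large part of low-rank quantum linear algebra has been dequantized \cite{Tang19,Chia22,BT24}, and polynomial gaps are now known to remain \cite{CHKO26}.

These algorithms assume exact samplers. Le Gall \cite{LG23} introduced the model $\SQ{\eps}$, in which entries are still read exactly but each sampler follows an unknown distribution within total variation distance $\eps$ of the right one. He gave robust versions of the main dequantized algorithms. His purpose was to learn whether quantum algorithms, which are stable under perturbations of their input states, gain anything from that stability.

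\subsection{Motivation: Sampling errors that do not vanish}
Any algorithm that draws $q$ samples tolerates an error $\eps\ll 1/q$, because it never meets a corrupted sample. The question is therefore about errors that stay constant while the complexity grows. In \cite{LG23} the tolerance is derived separately for each algorithm, and for the more advanced ones it shrinks with the parameters. It is at most of order $d^{-8}$ for low-rank singular value transformation of degree $d$, and $K^{-3}$ for matrix inversion with $K=\fnorm{A}^2/\sigma^2$. This leaves open whether some problem can be solved quantumly at constant error, and classically only at much smaller error.

We study this question for all problems with a symmetry that is common in data analysis: the answer is unchanged when the data points are reordered, and also when the features are reordered. Singular values, ranks, and optimal values of clustering objectives are examples.

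\subsection{Our results}

\paragraph{Decision and estimation problems.}
Our main theorem says that for these problems the robustness of a quantum algorithm can always be dequantized. Section~\ref{sec:prelim} defines the models.

\begin{theorem}[Informal version]\label{th:main}
Suppose that a quantum algorithm estimates a label-invariant function of an $m\times n$ matrix within $\alpha$, using $T$ queries, whenever each of its state-preparation oracles has error at most $\delta<1$. If $2\eps+\gamma\le\delta^2$ and $\gamma>0$, then a classical algorithm with access $\SQ{\eps}$ estimates the function within $2\alpha$ using $\poly(T,1/\gamma,\log mn)$ queries.
\end{theorem}

The function may be partial and may take values in any metric space. Decision problems are the case $\alpha=0$. The quadratic relation between $\eps$ and $\delta$ is necessary: the conclusion can fail for $\eps>2\delta^2/3$ (Proposition~\ref{prop:tight}). The proof only needs the quantum algorithm to tolerate the \emph{deletion} of a fraction $2\eps+\gamma$ of the mass of each state. Under that weaker hypothesis the factor $2$ is optimal.

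Robustness often comes for free. Suppose that a quantum algorithm uses only state preparation and estimates a label-invariant function that is Lipschitz on all normalized matrices. Then it can be dequantized at sampling error $\eps$ with an additional error $O(\sqrt\eps)$ (Corollary~\ref{cor:lip}). For instance, the $k$ largest singular values of $A/\fnorm{A}$ can be estimated with Euclidean error $O(\sqrt\eps+\eta)$ from $\poly(k,1/\eta,\log mn)$ queries, with no condition relating $\eps$ to $k$.

\paragraph{Search problems.}
Theorem~\ref{th:main} does not extend to problems whose output consists of indices.

\begin{theorem}[Informal version]\label{th:search}
There is a label-invariant search problem on $m\times n$ matrices that takes $\poly(m)$ classical queries with exact sampling, and $\poly(m)$ quantum queries with state error $\delta=10^{-3}$, but $\Omega(n^{1/7})$ classical queries with sampling error $2/m$. Here $m$ is any sufficiently large integer and $n$ can be taken arbitrarily large compared with $m$.
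\end{theorem}

\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|}
\hline
Label-invariant problem & Quantum, error $\delta$ & Classical, error $\eps$\\\hline
Any decision problem (Th.~\ref{th:main}) & $T$ & $\poly(T,\log mn)$ for $\eps<\delta^2/2$\\
A decision problem (Prop.~\ref{prop:tight}) & $O(1)$ & $\Omega(n^{1/6})$ for $\eps>2\delta^2/3$\\
A search problem (Th.~\ref{th:search}) & $\poly(m)$ for $\delta=10^{-3}$ & $\Omega(n^{1/7})$ for $\eps=2/m$\\\hline
\end{tabular}
\caption{Query complexities. In the first two lines $\eps<1/2$ and $\delta$ are constants.}
\end{table}

\paragraph{Scope and earlier work.}
The algorithms of \cite{LG23} are time-efficient, and several of them output samples. Theorem~\ref{th:main} does neither, so it does not replace them. As in \cite{LG23}, we allow sampling within rows but not within columns. The exponential separation of Gr{\o}nlund and Larsen \cite{GL24} uses symmetric matrices, whose row and column indices are identified, and lies outside our setting.

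For ordinary queries to a string, permutation symmetry is known to limit quantum speedups to polynomial ones \cite{AA14,Cha19,BCG24,HLYZ26}. Those results involve neither state preparation nor errors. One step of our proof adapts the argument of Chailloux \cite{Cha19} to weighted data. Another uses the equivalence between adaptive and oblivious adversaries of Blanc and Valiant \cite{BV24}. The main new ingredient is a way of making the errors of different rows agree.

\subsection{Overview of our techniques}
A quantum algorithm can make two rows interfere, so its behavior depends on how their errors overlap. Samples from each row do not reveal this overlap. We therefore do not simulate the quantum algorithm on the given errors. We manufacture other errors, equally small, on which it can be simulated.

\paragraph{Aligning the errors.}
We first consider samplers that may lose mass but never add any. We combine them so that all rows lose almost the same columns, while \emph{no single row} loses noticeably more than it did before. For a few rows we use the balance heuristic of multiple importance sampling \cite{VG95}, with weights found by an approachability argument in the style of Blackwell \cite{Bla56} (Section~\ref{sec:warm}). For many rows, each row is combined with a random set of other rows. Any one member of this set has little influence, which makes the results consistent (Section~\ref{sec:align}).

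\paragraph{Simulating the quantum algorithm.}
Once the losses are aligned, the input can be treated as a list of rows, and then as a list of columns. Using small-range functions \cite{Zha15}, each list is replaced by one built from polynomially many samples (Section~\ref{sub:lists}).

\paragraph{From losses to arbitrary errors.}
Finally, the classical algorithm draws a large corrupted sample. It searches for a small set of deletions after which no further small set of deletions changes the answer, an idea related to resilience in robust statistics \cite{SCV18}. The two rounds of deletions account for the factor $2$ in $2\eps+\gamma$ (Section~\ref{sec:main}).

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations and general definitions}
We write $[n]=\{1,\ldots,n\}$. For real functions $p,s$ on a finite set and a subset $E$, we write $\ip{p}{s}=\sum_j p(j)s(j)$ and $p(E)=\sum_{j\in E}p(j)$. The indicator of $E$ is $\one_E$, and products such as $sp$ or $u\one_E$ are taken coordinatewise. Two distributions are \emph{$\eta$-close} if their total variation distance is at most $\eta$.

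If each of $T$ oracle calls is changed by at most $\xi$ in operator norm, output probabilities change by at most $2T\xi$. We also use the following result.

\begin{lemma}[Zhandry {\cite[Lemma 3.3 and Section 3.1]{Zha15}}]\label{lem:zh}
Let $r\le K$, and let $h_1\colon[K]\to[r]$ and $h_2\colon[r]\to[K]$ be independent uniformly random functions. A quantum algorithm making $q$ queries distinguishes $h_2\circ h_1$ from a uniformly random permutation of $[K]$ with advantage $O(q^3/r)$.
\end{lemma}

\subsection{Classical and quantum access to matrices}
The input is a nonzero matrix $A\in\Comp^{m\times n}$. Its entries range over a finite set, on which none of our bounds depends. Each entry may carry a tag from a finite set, such as the class of a data point. Tags are returned with the entries and are permuted with them. Define
\[
u_0(i)=\frac{\norm{A(i,\cdot)}}{\fnorm{A}},\qquad u_i=\frac{A(i,\cdot)}{\norm{A(i,\cdot)}}\quad(i\in[m]),\qquad p_i=|u_i|^2\quad(0\le i\le m).
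\]
For a zero row we put $u_i=(1,\ldots,1)/\sqrt n$. A classical algorithm can then sample $p_i$ by itself. Every algorithm is given $\fnorm{A}$.

\begin{definition}[\cite{LG23}]
With access $\SQ{\eps}(A)$, an algorithm can query entries and row norms. For each $i\in\{0,\ldots,m\}$ it can also draw independent samples from a fixed unknown distribution that is $\eps$-close to $p_i$. Each of these operations is one query.
\end{definition}

\begin{definition}
A \emph{$\lambda$-sampler} for a nonnegative function $\nu$ returns $j$ with probability $\lambda\nu(j)$ and otherwise fails, independently in each call. A \emph{lossy sampler} for a distribution $p$ is a $1$-sampler for $\kappa p$, where $\kappa$ is an unknown function with values in $[0,1]$. Its \emph{loss} is $1-\ip{p}{\kappa}$.
\end{definition}

\begin{definition}
With \emph{quantum access} to $A$ through unit vectors $\psi_0\in\Comp^m$ and $\psi_1,\ldots,\psi_m\in\Comp^n$, an algorithm can query entries and row norms in superposition. It can also apply $P_0$ and $P=\sum_{i=1}^m\ket{i}\bra{i}\otimes P_i$, their inverses and their controlled versions. Here $P_i$ is any unitary with $P_i\ket{\bot}=\ket{\psi_i}$, and $\ket{\bot}$ is an extra basis vector. On zero rows $P_i$ is arbitrary.

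The access has \emph{error} $\delta$ if each $\langle u_i|\psi_i\rangle$ is real and at least $\sqrt{1-\delta^2}$. It is a \emph{truncation with loss} $\rho<1$ if each $\psi_i$ is the normalization of $u_i\one_{E_i}$ for a set $E_i$ with $p_i(E_i)\ge1-\rho$.
\end{definition}

Error $\delta$ means trace distance at most $\delta$, with the global phase fixed. A truncation with loss $\delta^2$ has error $\delta$. The unitaries are black boxes: an algorithm must work for every allowed choice, and it cannot read a data structure behind them.

\begin{definition}
A function $F$ from a set of inputs to a metric space is \emph{label-invariant} if its domain and its values are preserved by all permutations of the rows and all permutations of the columns. An algorithm \emph{estimates $F$ within $\alpha$} if, for every $A$ in the domain, its output is within distance $\alpha$ of $F(A)$ with probability at least $2/3$.
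\end{definition}

\section{Warming-Up: Aligning a Few Lossy Samplers}\label{sec:warm}
In this section and the next, $(p_a)_{a\in I}$ is any finite family of distributions on a common finite set. Each $p_a$ has a lossy sampler, with function $\kappa_a$. An \emph{operation} is a call to one of these samplers or an evaluation of some $p_a(j)$.

Fix $a_1,\ldots,a_R\in I$, not necessarily distinct, and an integer $K\ge1$. For $w\in[K]^R$ define
\[
s_w(j)=\frac{\sum_{t}w_t\,p_{a_t}(j)\,\kappa_{a_t}(j)}{\sum_t w_t\,p_{a_t}(j)}\in[0,1],
\]
with $0/0=0$. We show that $s_w$ can replace all the functions $\kappa_{a_t}$ at once.

\begin{proposition}\label{prop:fuse}
\begin{enumerate}
\item[(i)] Given $w$ and $t$, a $\frac1{RK}$-sampler for $s_wp_{a_t}$ can be implemented with $O(R)$ operations per call.
\item[(ii)] With $\poly(R,K)$ operations one can generate a random $w\in[K]^R$ such that, for every $t$,
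\[
\E\ip{p_{a_t}}{s_w}\ge\ip{p_{a_t}}{\kappa_{a_t}}-\sqrt{5R/K}.
\]
The procedure treats the $R$ positions symmetrically.
\end{enumerate}
\end{proposition}
\begin{proof}
For (i), choose $t'$ with probability $w_{t'}/(RK)$, failing with the remaining probability, and call the sampler of $a_{t'}$. If it returns $j$, keep $j$ with probability $p_{a_t}(j)/\sum_{t''}w_{t''}p_{a_{t''}}(j)$. This is at most $1$ because $w_t\ge1$.

For (ii), let $g_t(w)=\ip{p_{a_t}}{\kappa_{a_t}-s_w}$. The definition of $s_w$ gives
\begin{equation}\label{eq:orth}
\sum_t w_t\,g_t(w)=0.
\end{equation}
Start with $w^1=(1,\ldots,1)$ and perform the following round for $\ell=1,\ldots,K$. For each $t$, let $X_t$ indicate the success of one call to the sampler of $a_t$. Let $Y_t$ be the number of successes in $RK$ calls to the sampler of (i) for $w^\ell$ and $t$. Set
\[
G^\ell_t=X_t-Y_t,\qquad w^{\ell+1}_t=\max\{1,\,w^\ell_t+G^\ell_t\}.
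\]
Since $G_t^\ell\le1$, we have $w^\ell\in[\ell]^R$. Given the earlier rounds, $G_t^\ell$ has mean $g_t(w^\ell)$. Its second moment is at most $\E X_t^2+\E Y_t^2\le3$, since $Y_t$ is binomial with mean at most $1$. By \eqref{eq:orth} and $\max\{1,y\}^2\le y^2+1$,
\[
\E\norm{w^{\ell+1}}^2\le\E\norm{w^\ell}^2+4R.
\]
Hence $\E\norm{w^{K+1}}^2\le5RK$. Also $w_t^{K+1}\ge\sum_\ell G_t^\ell$, so $\sum_{\ell=1}^K\E g_t(w^\ell)\le\sqrt{5RK}$. We output $w^\ell$ for a uniformly random $\ell\in[K]$.
\end{proof}

\section{Aligning Many Lossy Samplers}\label{sec:align}
We now remove the dependence on the number of distributions. Let $\mu$ be a distribution on $I$, and count a draw from $\mu$ as one operation. The \emph{disagreement} of a family $s=(s_a)_{a\in I}$ of functions at a pair $a,b$ is
\[
\Delta_s(a,b)=\sum_j\min\{p_a(j),p_b(j)\}\,|s_a(j)-s_b(j)|.
\]
For a family of sets $(E_a)$, we write $\Delta_E$ for the disagreement of their indicators.

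\subsection{Averaging over the other samplers}

\begin{proposition}\label{prop:avg}
For every $\theta\in(0,1)$ there are functions $s_a$ with values in $[0,1]$, and a known $\lambda\ge1/\poly(1/\theta)$, such that:
\begin{enumerate}
\item[(i)] $\ip{p_a}{s_a}\ge\ip{p_a}{\kappa_a}-\theta$ for every $a\in I$;
\item[(ii)] $\E_{a,b\sim\mu}\Delta_s(a,b)\le\theta$;
\item[(iii)] for every $a$, a $\lambda$-sampler for $s_ap_a$ can be implemented with $\poly(1/\theta)$ operations per call.
\end{enumerate}
\end{proposition}
\begin{proof}
Take $R=\lceil\theta^{-2}\rceil+1$, $K=\lceil5R\theta^{-2}\rceil$ and $\lambda=1/(RK)$. Let $\Phi_j(a_1,\ldots,a_R)=\E s_w(j)$, with $w$ generated by Proposition~\ref{prop:fuse}. This is a symmetric function with values in $[0,1]$. For independent $b_2,\ldots,b_R\sim\mu$, put
\[
s_a(j)=\E\,\Phi_j(a,b_2,\ldots,b_R),\qquad s_{ab}(j)=\E\,\Phi_j(a,b,b_3,\ldots,b_R).
\]
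Part (i) follows from Proposition~\ref{prop:fuse}(ii). For (iii), each call draws new $b_2,\ldots,b_R$ and a new $w$, and then calls the sampler of Proposition~\ref{prop:fuse}(i) once.

For (ii), fix $a$ and $j$. The variables $s_{ab_t}(j)-s_a(j)$, for $2\le t\le R$, are the conditional expectations of $\Phi_j(a,b_2,\ldots,b_R)-s_a(j)$ given $b_t$. They are centered and independent. Bessel's inequality therefore gives
\[
(R-1)\,\E_b\bigl(s_{ab}(j)-s_a(j)\bigr)^2\le\mathrm{Var}\,\Phi_j(a,b_2,\ldots,b_R)\le1/4.
\]
Thus $\E_b|s_{ab}(j)-s_a(j)|\le\theta/2$. Since $s_{ab}=s_{ba}$,
\[
\Delta_s(a,b)\le\ip{p_a}{|s_a-s_{ab}|}+\ip{p_b}{|s_b-s_{ba}|},
\]
and each term has expectation at most $\theta/2$.
\end{proof}

\subsection{From functions to sets}
To obtain a truncation we must round each $s_a$ to a set. Independent rounding of the coordinates could delete a coordinate that carries much of the mass. We prevent this by keeping every coordinate seen in a preliminary sample.

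\begin{proposition}\label{prop:round}
Suppose that we have $\lambda$-samplers for $s_ap_a$, where the $s_a$ take values in $[0,1]$. For every $q\ge1$ and $\theta\in(0,1)$ there is a random family of sets $E_a\supseteq\{j:s_a(j)=1\}$ such that:
\begin{enumerate}
\item[(i)] $\Pr[p_a(E_a)<\ip{p_a}{s_a}-\theta]\le\theta$ for every $a$;
\item[(ii)] $\E\Delta_E(a,b)\le\E\Delta_s(a,b)+\theta$, where $a,b\sim\mu$ are independent of each other and of the family;
\item[(iii)] given $a_1,\ldots,a_q$, one can use $\poly(q,1/\lambda,1/\theta)$ operations and calls to these samplers to produce an output that is $\theta$-close to the output of the following experiment: draw the family, then for each $t\in[q]$ call a $\frac\lambda2$-sampler for $p_{a_t}\one_{E_{a_t}}$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $L=\lceil2q^2/(\lambda\theta^3)\rceil$. For each $a$, let $D_a$ be the set of elements returned by $L$ calls to the sampler for $s_ap_a$. Let $D$ be the union of $L$ further sets, generated in the same way for $L$ independent draws from $\mu$. Let $\tau_j$ be uniform in $[0,1)$. All of these choices are independent. Define
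\[
E_a=D\cup D_a\cup\{j:\tau_j<s_a(j)\}.
\]
From $y(1-\lambda y)^L\le1/(\lambda L)$ we obtain
\begin{equation}\label{eq:unseen}
p_a(j)s_a(j)\Pr[j\notin D_a]\le1/(\lambda L).
\end{equation}

(i) Given $D$ and $D_a$, the variable $p_a(E_a)$ has mean at least $\ip{p_a}{s_a}$ and variance at most $\sum_{j\notin D_a}p_a(j)^2s_a(j)$. By \eqref{eq:unseen}, this bound has expectation at most $1/(\lambda L)\le\theta^3$. Chebyshev's inequality gives the claim.

(ii) If $j$ lies in exactly one of $E_a$ and $E_b$, then $\tau_j$ lies between $s_a(j)$ and $s_b(j)$, or $j\in D_a\setminus D$, or $j\in D_b\setminus D$. Hence
\[
\E\Delta_E(a,b)\le\E\Delta_s(a,b)+2\,\E\,p_b(D_a\setminus D).
\]
Let $\pi_j=\Pr[j\in D_a]$ for $a\sim\mu$. Then $\Pr[j\in D_a\setminus D]=\pi_j(1-\pi_j)^L\le1/L$, and this event is independent of $b$. The last term is thus at most $2/L\le\theta$.

(iii) Generate $D$, and generate $D_a$ once for each distinct $a$ among the $a_t$. To answer call $t$, toss a fair coin. On heads, return each $j\in D\cup D_{a_t}$ with probability $\lambda p_{a_t}(j)$. On tails, call the sampler for $s_{a_t}p_{a_t}$ and return its result if it lies outside $D\cup D_{a_t}$. In all other cases, fail.

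Both this procedure and the experiment can be described as follows. Draw $j_t\sim p_{a_t}$, and call $t$ \emph{open} if $j_t\notin D\cup D_{a_t}$. Discard $j_t$ with probability $1-\lambda/2$. If $t$ is open, also discard $j_t$ unless a threshold is below $s_{a_t}(j_t)$. In the experiment this threshold is $\tau_{j_t}$. In the procedure it is an independent uniform variable.

Couple the two by using $\tau_j$ for the first open $t$ with $j_t=j$, and a new variable $\tau'_t$ for later ones. The outputs can differ only if there are $t'<t$ with $j_{t'}=j_t=j$, $j\notin D_{a_t}$ and $\min\{\tau_j,\tau'_t\}<s_{a_t}(j)$. By \eqref{eq:unseen}, this has probability at most
\[
\sum_{t'<t}\sum_jp_{a_{t'}}(j)\cdot2p_{a_t}(j)s_{a_t}(j)\Pr[j\notin D_{a_t}]\le\frac{q^2}{\lambda L}\le\theta.\qedhere
\]
\end{proof}

\section{Technical Tools}

\subsection{Compressing a weighted list}\label{sub:lists}
For any vector $v$ orthogonal to $\ket\bot$, let
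\[
H(v)=\ket v\bra\bot+\ket\bot\bra v,\qquad U(v)=e^{-iH(v)}.
\]
We have $\norm{U(v)-U(v')}\le\norm{H(v-v')}=\norm{v-v'}$.

An \emph{item} is a pair $(G,c)$, where $G$ is a unitary on a fixed register and $c\in\Comp^k$ is a coefficient vector. Its \emph{mass} is $\norm c^2$. The \emph{blank} item is $(I,0)$. A list $x$ of $n$ items $(G_z,c_z)$ defines two oracles,
\[
O_x=\sum_{z=1}^n\ket z\bra z\otimes G_z,\qquad U_x=\sum_{\ell=1}^k\ket\ell\bra\ell\otimes U(v_\ell),\qquad\text{where }v_\ell=\sum_zc_z(\ell)\ket z.
\]
Fix an algorithm that makes $T\ge1$ calls to these oracles, their inverses and their controlled versions. We write $\acc(x)$ for its acceptance probability when the list is put in uniformly random order.

\begin{lemma}\label{lem:trotter}
Suppose that we know bounds $\beta_z\ge\norm{c_z}^2$ with sum at most $W$, where $W\ge1$. For $\xi\in(0,1)$, the oracle $U_x$ can be implemented within $\xi$ using $O(W/\xi)$ quantum queries to the function that maps a position to its item.
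\end{lemma}
\begin{proof}
Add a flag qubit in state $0$, and let $g=\sum_z\sqrt{\beta_z}\ket{z,0}$. With two queries we can implement a unitary $V$ that rotates the flag, controlled on $\ell$ and $z$, so that $Vg=\ket{v_\ell,0}+\ket{v'_\ell,1}$ for some $v'_\ell$, and $V\ket{\bot,0}=\ket{\bot,0}$. Let $H'=V(\ket g\bra{\bot,0}+\ket{\bot,0}\bra g)V^\dagger$, and let $Z$ be the Pauli $Z$ operator on the flag. Then
\[
H(v_\ell)\otimes\ket0\bra0=(H'+ZH'Z)/2.
\]
Evolution under either term costs $O(1)$ queries, and $\norm{H'}\le\sqrt W$. The Lie--Trotter formula with $N$ steps has error $O(W/N)$.
\end{proof}

\begin{lemma}\label{lem:edit}
For $W\ge1$ and $\eta\in(0,1)$ there is $\beta=\Omega(\eta^4/(WT^8))$ with the following property. Let $x$ and $y$ be lists of total mass at most $W$ that agree outside a set $D$ of at most $\beta n$ positions. If $D$ has mass at most $\beta$ in both lists, then $|\acc(x)-\acc(y)|\le\eta$.
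\end{lemma}
\begin{proof}
We may assume $D\ne\emptyset$. Let $K$ be an integer with $K\beta\le1$. Let $D'$ consist of the $(K-1)|D|$ positions outside $D$ with the smallest masses. Their total mass is at most $WK|D|/n\le WK\beta$. Set the coefficients in $D\cup D'$ to zero in both lists. This changes each acceptance probability by $O(T\sqrt{WK\beta})$.

Split $D\cup D'$ into $K$ blocks of equal size, the first being $D$. A random order can be generated by choosing a random order and then rearranging the blocks by a random permutation $h$ of $[K]$, so that slot $t$ receives block $h(t)$. The oracles $U_x$ and $U_y$ are equal and do not depend on $h$. Each of $O_x$ and $O_y$ can be implemented with two queries to $h$.

Replace $h$ by the function of Lemma~\ref{lem:zh} with $r=\lceil\sqrt K\rceil$. With probability at least $1-r/K$ the first block is outside its range, and then $O_x=O_y$. Thus
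\[
|\acc(x)-\acc(y)|=O\bigl(T\sqrt{WK\beta}+T^3/\sqrt K\bigr).
\]
Take $K$ to be a large constant times $T^6/\eta^2$, and then take $\beta$ as stated.
\end{proof}

The next proposition adapts the argument of \cite{Cha19} to weighted lists in which some items cannot be sampled.

\begin{proposition}\label{prop:compress}
For $\eta\in(0,1)$ there is $\beta(T,k,\eta)\ge1/\poly(T,k,1/\eta)$ such that the following holds. Let $x$ be a list of $n$ items of total mass at most $k$. Let $E\subseteq[n]$ satisfy $|E|\ge(1-\beta(T,k,\eta))n$, and suppose that $c_j=0$ for $j\notin E$. Put $\omega(j)=1/n+\norm{c_j}^2$.

There is a procedure that makes $\poly(T,k,\log n,1/\eta)/\lambda$ calls to a $\lambda$-sampler for $\omega\one_E$ and outputs a list $y$ of $n$ items, each either blank or one of those sampled. It uses only the sampled indices and their values of $\omega$. For every $T$-query algorithm, $|\E\,\acc(y)-\acc(x)|\le\eta$.
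\end{proposition}
\begin{proof}
Let $W=2(k+1)$. Let $\beta$ be given by Lemma~\ref{lem:edit} for error $\eta/3$, and put $\beta(T,k,\eta)=\beta/2$. Partition $E$ into $L=O(\log(nW))$ buckets
\[
B_b=\{j\in E:\omega_b\le\omega(j)<2\omega_b\},\qquad\omega_b=2^b/n\quad(b\ge0).
\]
Write $n_b=|B_b|$ and $M_b=n_b\omega_b$, so that $\sum_bM_b\le k+1$. Let $\theta=\beta/(6L)$, and call a bucket \emph{large} if $M_b\ge\theta$. We will choose polynomially bounded integers $r\ge W/\theta$ and $q_0$, in that order.

\paragraph{The procedure.}
Make $q=\lceil q_0/\lambda\rceil$ calls. Keep a returned $j\in B_b$ with probability $\omega_b/\omega(j)$, so that the kept samples in each bucket are uniform. Let $N_b$ be their number.

If the kept samples of bucket $b$ include at most $r$ distinct indices, put each of these items into $y$ once. Otherwise put into $y$
\[
\hat n_b=\max\bigl\{0,\ \lfloor(N_b/(q\lambda)-\theta)/\omega_b\rfloor\bigr\}
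\]
independent uniform choices among the first $r$ kept samples of the bucket. Pad $y$ with blanks. If it is too long, output only blanks.

\paragraph{An intermediate list.}
Form $x'$ from $x$ as follows. In each large bucket with $n_b>r$, draw $r$ independent uniform items, and replace the $n_b$ items by independent uniform choices among these.

We compare $x$ and $x'$ one bucket at a time. Fix the positions occupied by the current bucket and the items in all other positions. The remaining randomness is a uniform bijection $h$ from these positions to the bucket, and the replacement turns $h$ into the function of Lemma~\ref{lem:zh}. The oracle $O$ takes two queries to $h$. The oracle $U$ takes $O(W/\xi)$ queries by Lemma~\ref{lem:trotter}, using the bound $2\omega_b$ at the positions of each bucket $b$ and $0$ elsewhere. Therefore
\[
|\E\,\acc(x')-\acc(x)|=O\bigl(LT\xi+L(TW/\xi)^3/r\bigr).
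\]
This is at most $\eta/3$ for a suitable $\xi$ and polynomially large $r$.

\paragraph{Comparison with $y$.}
For polynomially large $q_0$, the following statements hold together with probability at least $1-\eta/3$.
\begin{enumerate}
\item[(a)] $|N_b/(q\lambda)-M_b|\le\theta$ for every $b$.
\item[(b)] Every large bucket shows at least $\min\{n_b,r+1\}$ distinct indices.
\end{enumerate}
Statement (a) follows from Chebyshev's inequality. For (b), split the bucket into $\min\{n_b,r+1\}$ groups whose sizes differ by at most one. Each call hits a given group with probability at least $\lambda\theta/(2r+2)$, and a union bound applies.

Couple $x'$ and $y$ by using the same first $r$ samples in each bucket, continuing the sampling if necessary, and the same choices among them. Under (a) and (b), bucket $b$ contributes at most $n_b$ items to $y$. After reordering, the two lists then differ only at three kinds of positions: those outside $E$, those of buckets that are not large, and $n_b-\hat n_b$ positions in each large bucket with $n_b>r$. For the last kind,
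\[
(n_b-\hat n_b)\,\omega_b\le2\theta+\omega_b\le2\theta+W/r\le3\theta.
\]
So the sum of $\omega_b$ over all positions of the last two kinds is at most $3L\theta=\beta/2$. These positions number at most $\beta n/2$ and have mass at most $\beta$ in either list. The positions outside $E$ number at most $\beta n/2$ and have mass zero. Both lists have total mass at most $W$. Lemma~\ref{lem:edit} now gives $|\acc(x')-\acc(y)|\le\eta/3$.
\end{proof}

\subsection{Labels chosen after seeing a sample}
The next lemma is a form of the theorem of Blanc and Valiant \cite{BV24}, and its proof uses their method of correlation rounding. We include the proof because we need to keep track of one extra bit.

\begin{lemma}\label{lem:pin}
Let $X_1,\ldots,X_N$ be independent draws from a distribution $p$ on a finite set. Let a bit $b_0$ and labels $b_1,\ldots,b_N\in\Sigma$ depend on them arbitrarily, where $|\Sigma|\ge2$. Suppose that at most $\beta N$ of the labels ever lie in a set $\Sigma_0\subsetneq\Sigma$. Choose $Y_1,\ldots,Y_r$ among the pairs $(X_t,b_t)$, uniformly and without replacement.

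If $N$ is at least a suitable polynomial in $r,\log|\Sigma|,1/\theta,1/\eta$, there is a random distribution $\sigma$ on pairs, jointly distributed with $b_0$, such that:
\begin{enumerate}
\item[(i)] $\sigma$ always has first marginal $p$, and gives labels in $\Sigma_0$ probability at most $\beta+\theta$;
\item[(ii)] $(b_0,Y_1,\ldots,Y_r)$ is $\eta$-close to $b_0$ followed by $r$ independent draws from $\sigma$.
\end{enumerate}
\end{lemma}
\begin{proof}
We obtain error $5\eta$, which suffices, and assume $\eta\le1/2$. By increasing $r$ we may assume $r\ge1/(\theta^2\eta)$. Put the pairs in random order and call them $Y_t=(X_t,b_t)$. Let $Z_t=(b_0,Y_1,\ldots,Y_t)$ and $h=\ln|\Sigma|$. Below, $\mathrm H$ and $\mathrm I$ denote entropy and mutual information.

By exchangeability, the numbers $e_t=\mathrm H(b_{t+1}\mid X_{t+1},Z_t)\in[0,h]$ are nonincreasing. So for any $K$ with $Kr<N$, some $t\in\{0,r,\ldots,(K-1)r\}$ satisfies $e_t-e_{t+r}\le h/K$. Independence of the $X$'s and exchangeability also give, for every $u<N$,
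\[
\mathrm I(X_{u+1};Z_u)\le\frac{\mathrm I(X_{u+1},\ldots,X_N;Z_u)}{N-u}\le\frac{\mathrm H(b_0,\ldots,b_u)}{N-u}\le\frac{(u+1)h}{N-u}.
\]
Define $\sigma(x,b)=p(x)\Pr[b_{t+1}=b\mid X_{t+1}=x,Z_t]$, using any label distribution where the conditional probability is undefined. By the chain rule and exchangeability, the expected relative entropy of the law of $(Y_{t+1},\ldots,Y_{t+r})$ given $Z_t$ with respect to $\sigma^{\otimes r}$ equals
\[
\sum_{u=t}^{t+r-1}\bigl(\mathrm I(X_{u+1};Z_u)+e_t-e_u\bigr)\le r\left(\frac{Krh}{N-Kr}+\frac hK\right).
\]
Choose $K$, and then $N$, so that this is at most $\eta^2$. Pinsker's inequality gives (ii).

It remains to bound the probability of $\Sigma_0$. Consider the event that more than $(\beta+\theta/2)r$ of the $r$ labels lie in $\Sigma_0$. By Chebyshev's inequality it has probability at most $\eta$ for the true pairs. It has probability at least $1/2$ under $\sigma^{\otimes r}$ if $\sigma$ violates (i). So $\sigma$ violates (i) with probability at most $4\eta$. When it does, replace its labels by a fixed label outside $\Sigma_0$.
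\end{proof}

\section{Robust Dequantization of Label-Invariant Problems}\label{sec:main}

\begin{formalone}
Let $F$ be a label-invariant function on $m\times n$ matrices, with values in a metric space. Let $\eps\ge0$ and $\gamma>0$ satisfy $2\eps+\gamma<1$. Suppose that a $T$-query quantum algorithm estimates $F$ within $\alpha$ whenever its access is a truncation with loss $2\eps+\gamma$. This holds in particular if it does so whenever its access has error $\delta$, where $\delta^2\ge2\eps+\gamma$.

Then a classical algorithm with access $\SQ\eps$ estimates $F$ within $2\alpha$ using $\poly(T,1/\gamma,\log mn)$ queries. The polynomial does not depend on $F$, $\eps$ or $\alpha$.
\end{formalone}

In this section, \emph{polynomial} means bounded by a fixed polynomial in $T$, $1/\gamma$ and $\log mn$. We put
\[
\eta=10^{-3},\qquad\rho=2\eps+\gamma/2,\qquad\rho'=2\eps+\gamma/4.
\]

\subsection{Preparing the quantum algorithm}
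Repeat the quantum algorithm a constant number of times. Output the set $S$ of all points that are within $\alpha$ of more than half of the estimates. This set has diameter at most $2\alpha$ and contains $F(A)$ with probability at least $0.999$. From now on, our procedures output sets of diameter at most $2\alpha$, and they \emph{succeed} if $F(A)\in S$.

Consider sets $E_0,\ldots,E_m$ with $p_i(E_i)\ge1-\rho$. Let $v_i=u_i\one_{E_i}$ and $\psi_i=v_i/\norm{v_i}$. A valid choice of $P_i$ is the reflection that negates $(\ket\bot-\ket{\psi_i})/\sqrt2$. This vector spans the eigenspace of $H(v_i)$ with eigenvalue $-\norm{v_i}$. The other eigenvalues are $0$ and $\norm{v_i}$, and $\sqrt{\gamma/2}\le\norm{v_i}\le1$. Phase estimation on $U(v_i)$ therefore implements $P_i$ within $\xi$ using $O(\log(1/\xi)/\sqrt\gamma)$ calls.

We obtain an algorithm $\mathcal Q$ that makes a polynomial number $T'$ of calls to entries, row norms, $U(v_0)$ and $\sum_i\ket i\bra i\otimes U(v_i)$. It succeeds with probability at least $0.99$ for all such sets. By label-invariance, it also does so after the rows and the columns, together with these sets, are randomly permuted.

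\subsection{Dequantization with lossy samplers}

\begin{proposition}\label{prop:lossy}
There is a classical procedure $\mathcal C$, using a polynomial number of queries, that succeeds with probability at least $0.98$ when given entries, row norms, and lossy samplers for $p_0,\ldots,p_m$, each with loss at most $\rho'$.
\end{proposition}
\begin{proof}
Let $\beta_1=\min\{\beta(T',1,\eta),\gamma/8\}$. Call row $i$ \emph{heavy} if $p_0(i)>1/(\beta_1m)$, and \emph{light} otherwise. There are at most $\beta_1m$ heavy rows. Let $I=[m]\cup\{*\}$, where $p_*$ is the uniform distribution on $[n]$, sampled without loss. We define a distribution $\mu$ on $I$ by performing one of the following steps, chosen uniformly.
\begin{itemize}
\item Return $*$.
\item Choose a uniform row. Return it if it is light, and return $*$ otherwise.
\item Call the sampler for $p_0$. Return its result if it is a heavy row, and return $*$ otherwise.
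\end{itemize}
Thus $\mu(*)\ge1/3$, $\mu(i)=1/(3m)$ for light $i$, and $\mu(i)=\kappa_0(i)p_0(i)/3$ for heavy $i$.

\paragraph{Selecting rows.}
Let $\omega=1/m+p_0$. Let $s_0$ equal $1$ on light rows and $\kappa_0$ on heavy rows. Draw from $\mu$, keeping a light $i$ with probability $\beta_1m\omega(i)/2$ and a heavy $i$ with probability $\beta_1\omega(i)/(2p_0(i))$. This is a $\frac{\beta_1}3$-sampler for $s_0\omega/2$.

Apply Proposition~\ref{prop:round} to the single distribution $\omega/2$, with $\theta_1=\min\{\eta,\gamma/32\}$. The resulting set $E_0$ contains every light row. With probability at least $1-\eta$,
\[
p_0(E_0)\ge\omega(E_0)-1\ge\ip\omega{s_0}-2\theta_1-1\ge\ip{p_0}{\kappa_0}-\beta_1-2\theta_1\ge1-\rho.
\]
Run the procedure of Proposition~\ref{prop:compress}, with parameters $T',1,\eta$, on the simulated sampler for $\omega\one_{E_0}$. The parameter $q$ of Proposition~\ref{prop:round} is the number of calls this needs. We obtain a list $y$ of $m$ row indices and blanks.

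This stage uses a fixed polynomial number $N_1$ of independent draws from $\mu$, after padding. The set $\RR$ of rows in $y$ is contained in these draws. Put $\RR^*=\RR\cup\{*\}$.

\paragraph{Selecting columns.}
Let $T''$ be a sufficiently large constant times $T'$, and let $\beta_2=\beta(T'',N_1,\eta)$. Apply Propositions~\ref{prop:avg} and~\ref{prop:round} to $(p_a)_{a\in I}$ and $\mu$, with a parameter $\theta$ chosen below. This gives a random family $(E_a)_{a\in I}$, independent of the first stage, with
\[
\Pr\bigl[p_a(E_a)<\ip{p_a}{\kappa_a}-2\theta\bigr]\le\theta\quad\text{for all }a,\qquad\E\Delta_E(a,b)\le2\theta.
\]
Let $\Delta=\sum_{a,b\in\RR^*}\Delta_E(a,b)$. We bound it by summing over pairs taken from the $N_1$ draws and $*$. Since $\Delta_E(a,a)=0$ and $\mu(*)\ge1/3$, we get $\E\Delta\le6(N_1+1)^2\theta$. So for an inverse-polynomial $\theta$, with probability at least $1-\eta$,
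\begin{equation}\label{eq:good}
p_a(E_a)\ge1-\rho\ \ (a\in\RR),\qquad p_*(E_*)\ge1-\frac{\beta_2}2,\qquad\Delta\le\min\Bigl\{\frac{\beta_2}2,\Bigl(\frac\eta{2T'}\Bigr)^2\Bigr\}.
\end{equation}
We also require $\theta\le\eta$. Note that $\theta$, and hence the value $\lambda$ in Proposition~\ref{prop:avg}, is fixed before the parameter $q$ of Proposition~\ref{prop:round}.

For each column $j$, let $a(j)\in\RR^*$ maximize $p_a(j)$, with ties broken in a fixed order. Define the common set $\bar E=\{j:j\in E_{a(j)}\}$. If $j$ lies in exactly one of $E_a$ and $\bar E$, then it contributes $p_a(j)$ to $\Delta_E(a,a(j))$. Hence
\begin{equation}\label{eq:common}
p_a(E_a\mathbin\triangle\bar E)\le\Delta\qquad(a\in\RR^*).
\end{equation}

Let $\omega'=\sum_{a\in\RR^*}p_a$. Choose $a\in\RR^*$ uniformly and call a $\frac\lambda2$-sampler for $p_a\one_{E_a}$. If it returns $j$ and $a=a(j)$, keep $j$ with probability $\omega'(j)/(|\RR^*|p_a(j))$. This is a $\frac\lambda{2|\RR^*|^2}$-sampler for $\omega'\one_{\bar E}$. Run the procedure of Proposition~\ref{prop:compress} on it, with parameters $T'',N_1,\eta$. The indices $a$ can be chosen in advance, so Proposition~\ref{prop:round}(iii) simulates all the calls, with polynomial $q$. We obtain a list $y'$ of $n$ column indices and blanks.

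\paragraph{The output.}
The procedure $\mathcal C$ reads the entries in the rows $\RR$ and the columns of $y'$. It then simulates $\mathcal Q$ on the oracles described below, with both lists in random order. This needs no further queries.

\paragraph{Analysis.}
Let $E'_i=E_i$ if $p_i(E_i)\ge1-\rho$, and $E'_i=[n]$ otherwise. We start from $\mathcal Q$ on the randomly permuted input with the sets $E_0,E'_1,\ldots,E'_m$. It succeeds with probability at least $0.99-\eta$. We make five changes.
\begin{enumerate}
\item Fix the sets and the column order. Row $i$ is an item with coefficient $u_0(i)\one_{E_0}(i)$. Its unitary answers entry and norm queries on that row, or applies $U(u_i\one_{E'_i})$, according to a selector register. Then $\mathcal Q$ is a $T'$-query algorithm on this list. By Proposition~\ref{prop:compress}, replacing the list by its compression costs at most $\eta$.

\item Replace the ideal sampler for $\omega\one_{E_0}$ by its simulation. A sampled item has coefficient $u_0(i)$, so the run depends on this stage only through the index list $y$. This costs at most $\eta$.

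\item For all $a\in\RR$, replace $E'_a$ by $\bar E$. Under \eqref{eq:good} we have $E'_a=E_a$, and by \eqref{eq:common} each vector moves by at most $\sqrt\Delta$. Including the probability that \eqref{eq:good} fails, this costs at most $2\eta$.

\item Fix $y$ and the sets. Column $j$ is an item with coefficients $(u_a(j)\one_{\bar E}(j))_{a\in\RR}$. Its unitary answers entry queries on that column in the rows $\RR$. Since $y$ is known, every oracle of $\mathcal Q$ can be implemented with $O(1)$ calls to the oracles of this list. The list has mass at most $N_1$, and its weight function on $\bar E$ is $\omega'$. By \eqref{eq:good} and \eqref{eq:common}, $|\bar E|\ge(1-\beta_2)n$. So replacing the list by its compression costs at most $\eta$.

\item Replace the ideal column samplers by their simulation. Given $y$, the run now depends on them only through $y'$, so this costs at most $\eta$.
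\end{enumerate}
The result is $\mathcal C$, which therefore succeeds with probability at least $0.99-7\eta\ge0.98$.
\end{proof}

We will use two features of $\mathcal C$. Apart from the norm queries used to draw from $\mu$, it only touches rows returned by $\mu$. It only touches columns that are uniform or are returned by the samplers of those rows. Let $N_0$ be a polynomial bound on its total number of queries and uniform choices of rows and columns.

\subsection{From losses to arbitrary errors}
A \emph{unit} consists of a \emph{weighted row} drawn from the sampler for $p_0$, a uniform row, and a uniform column. Each of its two rows comes with $M$ draws from the sampler of that row. A \emph{sample} $V$ consists of $N$ independent units, together with the norms of all its rows and the entries at all its rows and columns. It costs $O(N^2M)$ queries. The sample is \emph{exact} if all samplers are exact.

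A \emph{deletion pattern of rate $\beta$} marks at most $\beta N$ of the weighted rows, and at most $\beta M$ of the draws attached to each row. Given $V$ and a pattern $D$, we define a random set $S(V,D)$ by running $\mathcal C$ as follows.

Choose $3N_0$ distinct units in random order. The first $N_0$ supply the answers of the sampler for $p_0$, the next $N_0$ supply the uniform rows, and the last $N_0$ supply the uniform columns. When $\mu$ returns a row for the first time, choose $N_0$ of the draws attached to that occurrence, in random order and without replacement. They answer all calls to the sampler of that row. A marked element is reported as a failure. If a step is undefined, the output is empty.

The distribution of $S(V,D)$ can be computed from $V$. It does not depend on the values of the marked elements, or on the draws attached to marked rows.

\begin{lemma}\label{lem:adaptive}
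For polynomially large $M$, and $N$ at least a suitable polynomial in $M$, the following holds. If $V$ is exact and $D$ is a pattern of rate $\beta=2\eps+\gamma/8$ that depends on $V$ arbitrarily, then $\Pr[F(A)\in S(V,D)]\ge0.97$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:pin} to the units, with $r=3N_0$, $\theta=\gamma/8$ and error $\eta$. The label of a unit is its set of marks. Here $\Sigma$ contains only those labels with at most $\beta M$ marked draws on each row, so $\log|\Sigma|=O(M)$. The labels in $\Sigma_0$ are those that mark the weighted row.

We may thus assume that the chosen units are independent draws from some $\sigma$, which we fix. Let $\kappa_0(i)$ be the probability under $\sigma$ that the weighted row is unmarked, given that it equals $i$. Then $\kappa_0$ has loss at most $\beta+\theta=\rho'$. Each chosen unit supplies only one of its three components, so the supplied components are independent.

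For a heavy row $i$, condition a unit drawn from $\sigma$ on its weighted row being $i$. For a light row $i$, condition on its uniform row being $i$. In both cases the $M$ attached draws are independent with distribution $p_i$. Apply Lemma~\ref{lem:pin} to these draws and their marks, with $r=N_0$, $\theta=\gamma/8$ and error $\eta/(2N_0)$. The bit $b_0$ is the mark of the row if $i$ is heavy, and $0$ if $i$ is light.

At a total cost of $\eta$, each such occurrence of $i$ now behaves as follows. It draws a pair $(b_0,\kappa)$ from a distribution that depends only on $i$. It then supplies independent calls to a lossy sampler for $p_i$ with function $\kappa$ and loss at most $\rho'$. The probability that the row is marked is unchanged.

Only the draws of the first unmarked such occurrence of $i$ are used. We may therefore choose in advance, independently for each $i$, a function $\kappa_i$ from the distribution of $\kappa$ given $b_0=0$. If that event has probability zero, take $\kappa_i=1$. Given these functions, the run is a run of $\mathcal C$ with lossy samplers of loss at most $\rho'$. By Proposition~\ref{prop:lossy} it succeeds with probability at least $0.98$, and the total error is $2\eta$.
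\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $\eps'=\eps+\gamma/16$. The classical algorithm draws a sample $V$ using $\SQ\eps(A)$. It looks for a point $z$ and a pattern $D$ of rate $\eps'$ such that
\begin{equation}\label{eq:test}
\Pr[z\in S(V,D\cup D')]>1/2\quad\text{for every pattern $D'$ of rate }\eps'.
\end{equation}
It outputs any such $z$, or an arbitrary point if there is none. The search uses no queries.

Couple $V$ with an exact sample $V^*$. The uniform rows and columns are the same in both, and each weighted row differs with probability at most $\eps$. For a row on which the samples agree, each attached draw differs with probability at most $\eps$, independently. Let $D^*$ mark the weighted rows that differ, and the draws that differ on rows that agree. By Hoeffding's inequality, $D^*$ has rate $\eps'$ except with probability
\[
(2N+1)\exp\bigl(-2\min\{M,N\}(\gamma/16)^2\bigr).
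\]
Since $N$ is polynomial in $M$, this is at most $0.01$ for polynomially large $M$.

Apply Lemma~\ref{lem:adaptive} to the worst pattern of rate $2\eps'$ for $V^*$. By Markov's inequality, with probability at least $0.94$ the sample $V^*$ satisfies
\[
\Pr[F(A)\in S(V^*,D'')]>1/2\quad\text{for every pattern $D''$ of rate }2\eps'.
\]
Assume that both events occur. For every $D'$, the sets $S(V,D^*\cup D')$ and $S(V^*,D^*\cup D')$ have the same distribution. So the pair $(F(A),D^*)$ satisfies \eqref{eq:test}, and the search succeeds.

Let $(z,D)$ be the pair found. The set $S(V,D\cup D^*)$ contains $z$ with probability more than $1/2$, and it contains $F(A)$ with probability more than $1/2$. Some outcome therefore contains both. Its diameter is at most $2\alpha$, so $z$ is within $2\alpha$ of $F(A)$.
\end{proof}

\section{Applications and Limitations}

\subsection{Dequantizing algorithms for Lipschitz functions}

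\begin{corollary}\label{cor:lip}
Let $F$ be a label-invariant function defined on all $m\times n$ matrices of Frobenius norm $1$, and $\Lambda$-Lipschitz for that norm. Suppose that a quantum algorithm using only $T$ calls to $P_0$ and $P$ estimates $F$ within $\alpha$ on all these matrices, given access with error $0$. If $\gamma>0$ and $2\eps+\gamma<1$, then a classical algorithm with access $\SQ\eps(A)$ estimates $F(A/\fnorm A)$ within
\[
2\alpha+2\Lambda\sqrt{4\eps+2\gamma}
\]
using $\poly(T,1/\gamma,\log mn)$ queries.
\end{corollary}
\begin{proof}
Assume $\fnorm A=1$. A truncation with loss $\rho=2\eps+\gamma$ provides exact oracles $P_0$ and $P$ for the matrix $\tilde A(i,j)=\psi_0(i)\psi_i(j)$. This matrix has norm $1$, and its inner product with $A$ is
\[
\sum_iu_0(i)\psi_0(i)\langle u_i|\psi_i\rangle\ge1-\rho.
\]
Hence $\fnorm{A-\tilde A}\le\sqrt{2\rho}$, and the quantum algorithm estimates $F(A)$ within $\alpha+\Lambda\sqrt{2\rho}$. Apply Theorem~\ref{th:main}.
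\end{proof}

For example, let $F$ be the vector of the $k$ largest singular values, with the Euclidean metric. It is $1$-Lipschitz by Mirsky's inequality \cite{Mir60}. One call each to $P_0$ and $P$ prepares a purification of $AA^\dagger$. The $k$ largest eigenvalues of a state can be estimated with $\ell_1$ error $\eta^2$ from $O(k^2/\eta^4)$ copies \cite[Corollary 1.8]{OW16}. Taking square roots gives $\alpha=\eta$. With $\gamma=\eta^2$ we obtain the error $O(\sqrt\eps+\eta)$ stated in the introduction.

\subsection{The dependence on the error}
Measuring a truncation with loss $\eps$ gives samples with error at most $\eps$. So a classical algorithm for $\SQ\eps$ is also a quantum algorithm for truncations with loss $\eps$. Theorem~\ref{th:main} is a converse, up to a factor $2$ in the error. We show that this factor is needed.

\begin{proposition}\label{prop:tight}
For every rational $\eps\in(0,1/2)$ there is a label-invariant decision problem on $1\times n$ matrices, for infinitely many $n$, that needs $\Omega(n^{1/6})$ classical queries with access $\SQ\eps$. It can be solved with $O(1)$ quantum queries for any fixed error $\delta$ with $\delta^2<3\eps/2$, and also for truncations with any fixed loss $\rho<2\eps$.
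\end{proposition}
\begin{proof}
Let $K$ be large with $\eps K^2$ an integer, and let $n=K^3$. Fix five distinct complex numbers $c,x_0,x_1,y_0,y_1$ of modulus $1$. An input with answer $b\in\{0,1\}$ has $K^2$ nonzero entries, with the following multiplicities:
\[
c:\ (1-2\eps)K^2,\qquad x_b:\ \eps K^2,\qquad y_b:\ \eps K^2-K,\qquad x_{1-b}:\ K.
\]

For the lower bound, put the entries in random order. The sampler chooses $c$, $x_0$ or $x_1$ with probabilities $1-2\eps$, $\eps$ and $\eps$, and returns a uniform position with that value. Its error is $\eps-1/K$. With $q$ queries, the probability of sampling a position twice, or of finding a nonzero entry at an unsampled position, is $O(q^2/K)$. Until one of these events occurs, the transcript has the same distribution for both answers. Hence $q=\Omega(\sqrt K)$.

The quantum algorithm measures $\psi_1$ and queries the resulting position. Let $\pi$ be the distribution of the value seen. We claim that, for a constant $\tau>0$ and large $K$,
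\[
\pi(y_b)\ge\tau\qquad\text{or}\qquad\pi(x_b)\ge\pi(x_{1-b})+\tau.
\]
If both fail, then $\pi(x_b)\le(1-\pi(c)+\tau)/2$. Two applications of the Cauchy--Schwarz inequality give
\begin{align*}
\sqrt{1-\delta^2}&\le\sqrt{(1-2\eps)\pi(c)}+\sqrt{\eps(1-\pi(c))/2}+O(\sqrt\tau+K^{-1/2})\\
&\le\sqrt{1-3\eps/2}+O(\sqrt\tau+K^{-1/2}).
\end{align*}
This is false for small $\tau$ and large $K$. For truncations, the claim follows from $\pi(x_b)+\pi(y_b)\ge2\eps-\rho-1/K$ and $\pi(x_{1-b})=O(1/K)$.

The algorithm takes $O(1/\tau^2)$ samples. If it sees $y_0$ or $y_1$, it answers accordingly. Otherwise it answers according to the more frequent of $x_0$ and $x_1$.
\end{proof}

\subsection{A quantum advantage for search problems}
Let $m$ be sufficiently large, let $K\ge m^6$, and let $n=K\binom m2(K^2+K)$. A column has \emph{type} $e=\{a,b\}$ and \emph{color} $\zeta$ if it equals $\zeta$ in rows $a$ and $b$ and is zero elsewhere. The colors are the $2K$-th roots of unity.

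\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
{\sf Repeated Columns}
\begin{description}
\item[Input:] an $m\times n$ matrix in which, for each pair $e$ of rows, $K$ of the colors occur exactly $K$ times with type $e$, and the other $K$ colors occur exactly once with type $e$. All other columns are zero.
\item[Goal:] output a column index $j_e$ for each pair $e$. For every row $a$, at least $4/5$ of the pairs $e\ni a$ must be such that $j_e$ is a repeated column of type $e$.
\end{description}
\end{minipage}}
\end{center}

Permuting the rows and columns of an input permutes its valid outputs in the same way, so the problem is label-invariant.

\begin{formaltwo}
With success probability $2/3$, the problem {\sf Repeated Columns}
\begin{enumerate}
\item[(i)] can be solved with $\poly(m)$ classical queries given $\SQ0$;
\item[(ii)] can be solved with $\poly(m)$ quantum queries given access with error $\delta=10^{-3}$;
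\item[(iii)] needs $\Omega(\sqrt K)$ classical queries, and hence $\Omega(n^{1/7})$, given $\SQ{2/m}$.
\end{enumerate}
\end{formaltwo}

Taking $K=2^m$ gives an exponential separation. Taking $m$ constant gives a separation of $O(1)$ from $n^{\Omega(1)}$, at an arbitrarily small constant sampling error.

\begin{proof}
(i) Sample each row $O(m\log m)$ times, and output the first column seen of each type. Each of these is unrepeated with probability $1/(K+1)$.

(ii) Let $g_e$ be the normalized restriction of row $a$ to the columns of type $e$. It is the same vector for both rows $a\in e$. Let $\varphi_{a,e}$ be $\sqrt{m-1}$ times the restriction of $\psi_a$ to these columns. Since $\norm{\psi_a-u_a}^2\le2\delta^2$,
\[
\sum_{e\ni a}\norm{\varphi_{a,e}-g_e}^2\le2\delta^2(m-1).
\]
Call $(a,e)$ \emph{faulty} if $\norm{\varphi_{a,e}-g_e}>0.01$. Each row has at most $(m-1)/50$ faulty pairs.

With $O(m)$ entry queries we can measure the type of the column in $\psi_a$. If $(a,e)$ is not faulty, the outcome $e$ has probability $\Omega(1/m)$ and leaves a state within trace distance $0.01$ of $g_e$. Using $O(m\log m)$ copies of each $\psi_a$, try to collect $O(\log m)$ copies of this state for every $(a,e)$. Keep one spare copy of each, and use the others for SWAP tests between the two rows of $e$.

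Declare a \emph{conflict} at $e$ if there are too few copies, or if the tests indicate a large distance. With probability at least $0.99$, the following two statements hold for all $e$.
\begin{itemize}
\item If $e$ is a conflict, then one of its rows is faulty at $e$.
\item If $e$ is not a conflict, then its two states are within trace distance $0.1$.
\end{itemize}
We may also assume that every pair $(a,e)$ that is not faulty has its spare copy.

Blame each conflict on one of its two rows, so that no row is blamed more than $(m-1)/50$ times. Such an assignment exists, because we could blame faulty rows, and one can be found by a flow computation. For a conflict $e$, obtain $j_e$ by measuring the spare copy of the row that is not blamed, or arbitrarily if that row has none. For any other $e$, measure either spare copy.

Fix a row $a$. At most $4\%$ of its pairs are faulty for $a$ or blamed on $a$. For each remaining pair, the measured state is within trace distance $0.11$ of $g_e$. It therefore yields a repeated column with probability at least $0.88$, independently of the other pairs. By Hoeffding's inequality, row $a$ violates the goal with probability $e^{-\Omega(m)}$. A union bound over the rows completes the proof of (ii).

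(iii) Choose the repeated colors and the order of the columns uniformly, and choose a uniform row $v$. The sampler of row $a$ first picks a uniform pair $e\ni a$. If $a\ne v$ and $e=\{a,v\}$, it returns a uniform unrepeated column of type $e$. Otherwise it returns a uniform repeated column of type $e$. Its error is at most $1/(m-1)+1/(K+1)\le2/m$. All row norms are fixed, and the sampler for $p_0$ is exact.

We may let each sample or entry query reveal the whole column, and let the algorithm query its outputs at the end. Let $q\le\sqrt K$ be the resulting number of queries. Consider an ideal experiment in which every queried column that has not been sampled is zero. In this experiment, each sample of row $a$ has a uniform type $e\ni a$, a uniform color not yet seen with that type, and a uniform new position.

For each fixed $v$, couple the real and ideal experiments step by step. A real sample repeats a color of its type with probability at most $q/K$. If it does not, then by symmetry it has the ideal distribution. A real query at a new position finds a nonzero column with probability at most $2/K$. So the transcripts agree except with probability $O(q^2/K)$, and the ideal transcript is independent of $v$.

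In the ideal experiment, say that row $a$ \emph{owns} $e$ if $j_e$ has type $e$ and was returned by the sampler of $a$. Each pair has at most one owner. If the transcripts agree and $e\ni v$, then $j_e$ can be a repeated column of type $e$ only if $v$ owns $e$. Success thus requires $v$ to own at least $\frac45(m-1)$ pairs, and at most $5m/8$ rows do so. The success probability is at most $5/8+O(q^2/K)$.

Hence $q=\Omega(\sqrt K)$. The final queries number at most $m^2\le\sqrt K/m$, so the same bound holds for the original algorithm. Finally, $n\le m^2K^3\le K^{10/3}$ gives $\sqrt K\ge n^{1/7}$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AA14} S.~Aaronson and A.~Ambainis. The need for structure in quantum speedups. \emph{Theory of Computing}, 10(6):133--166, 2014.
\bibitem{BT24} A.~Bakshi and E.~Tang. An improved classical singular value transformation for quantum machine learning. In \emph{SODA}, 2024.
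\bibitem{BCG24} S.~Ben-David, A.~Childs, A.~Gily\'en, W.~Kretschmer, S.~Podder and D.~Wang. Symmetries, graph properties, and quantum speedups. \emph{SIAM Journal on Computing}, 2024.
\bibitem{Bla56} D.~Blackwell. An analog of the minimax theorem for vector payoffs. \emph{Pacific Journal of Mathematics}, 6:1--8, 1956.
\bibitem{BV24} G.~Blanc and G.~Valiant. Adaptive and oblivious statistical adversaries are equivalent. arXiv:2410.13548, 2024.
\bibitem{Cha19} A.~Chailloux. A note on the quantum query complexity of permutation symmetric functions. In \emph{ITCS}, 2019.
\bibitem{CHKO26} S.~Chakrabarti, D.~Herman, J.~L.~Kim and G.~Ozgul. The quartic gap between quantum and dequantized algorithms for linear algebra is tight. arXiv:2610.42069, 2026.
\bibitem{Chia22} N.-H.~Chia, A.~Gily\'en, T.~Li, H.-H.~Lin, E.~Tang and C.~Wang. Sampling-based sublinear low-rank matrix arithmetic framework for dequantizing quantum machine learning. \emph{Journal of the ACM}, 69(5), 2022.
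\bibitem{GL24} A.~Gr{\o}nlund and K.~G.~Larsen. An exponential separation between quantum and quantum-inspired classical algorithms for linear systems. arXiv:2411.02087, 2024.
\bibitem{HLYZ26} Y.~Huang, L.~Li, Z.~Ye and S.~Zheng. Optimal separations between randomized and quantum query complexity under permutation symmetry. arXiv:2611.08919, 2026.
\bibitem{KP17} I.~Kerenidis and A.~Prakash. Quantum recommendation systems. In \emph{ITCS}, 2017.
\bibitem{LG23} F.~Le Gall. Robust dequantization of the quantum singular value transformation and quantum machine learning algorithms. arXiv:2304.04932, 2023.
\bibitem{Mir60} L.~Mirsky. Symmetric gauge functions and unitarily invariant norms. \emph{Quarterly Journal of Mathematics}, 11:50--59, 1960.
\bibitem{OW16} R.~O'Donnell and J.~Wright. Efficient quantum tomography. In \emph{STOC}, 2016. Numbering follows arXiv:1508.01907.
\bibitem{SCV18} J.~Steinhardt, M.~Charikar and G.~Valiant. Resilience: A criterion for learning in the presence of arbitrary outliers. In \emph{ITCS}, 2018.
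\bibitem{Tang19} E.~Tang. A quantum-inspired classical algorithm for recommendation systems. In \emph{STOC}, 2019.
\bibitem{VG95} E.~Veach and L.~Guibas. Optimally combining sampling techniques for Monte Carlo rendering. In \emph{SIGGRAPH}, 1995.
\bibitem{Zha15} M.~Zhandry. A note on the quantum collision and set equality problems. \emph{Quantum Information and Computation}, 15(7--8):557--567, 2015. Numbering follows arXiv:1312.1027.
\end{thebibliography}
\end{document}
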